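# No Pure Equilibrium or a Continuum: A Sharp Threshold in the Mean-Field Game of Presymptomatic Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the solution of the fully observed epidemic mean-field game of Olmez et al. survives under partial observation. The agents are identical and share a prior probability $\varepsilon$ of infection, and initially nobody has recovered. Let $R>1$ be the reproduction number of presymptomatic spread. We find an explicit threshold $R_*\in(1,2)$ with the following property. For sufficiently small discount rate, and then sufficiently small $\varepsilon$, the game has no pure equilibrium if $R<R_*$ and a continuum of them if $R>R_*$. We also prove a lower bound on the early growth of the epidemic in every equilibrium, pure or mixed. In the regime with a continuum this bound is attained, as is every rate up to the uncontrolled one. In that regime, as $\varepsilon$ and then the discount rate tend to zero, the equilibrium payoffs fill the range from $R_*/R$ to $1$ times the fully observed payoff.

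## I. INTRODUCTION

Does rational behavior determine the course of an epidemic? In the mean-field game (MFG) of Olmez et al. [1], it does when agents observe their own health. Infected agents isolate, susceptible agents stay active, and there is one equilibrium. For agents who observe only symptoms, [1] derives the forward-backward equations and solves the single-agent problem in certain constant environments. The equilibria are left for future study.

The model of [1] combines three features: (i) an agent acts on her belief that she is presymptomatic; (ii) she pays an altruistic cost for being active while infected; and (iii) her reward for activity is the average activity of the population. If everyone without symptoms isolates, only the recovered are left to meet. Such a *lockdown* therefore enforces itself exactly when the belief is at least the recovered fraction. Both quantities are tiny early in an epidemic, but their ratio need not be.

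Let $g$ be the uncontrolled growth rate, and let $g_*$ be the growth rate at which the two quantities keep pace with each other. Let $R$ and $R_*$ be the corresponding reproduction numbers. For identical agents with a common prior, a small seed, and no initial immunity, we reach three conclusions.

**A lower bound on growth:** In every equilibrium, including those in which agents use different controls, the early epidemic grows at rate at least $\min\{g,g_*\}$.

**Nonexistence or indeterminacy:** Suppose the discount rate is small or the health cost is large. If $1<R<R_*$, there is no equilibrium in the sense of [1], in which all agents use the same control. If $R>R_*$, there is a continuum, and every early growth profile between $g_*$ and $g$ occurs. Thus, in this regime, the existence and uniqueness result of the fully observed game extends to neither side of the threshold.

**The cost of a vanishing seed:** If $R>R_*$, the worst equilibrium retains exactly the fraction $R_*/R$ of the fully observed payoff, in the limit where the seed and then the discount rate vanish.

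The sequel [2] to [1] takes the reward to be constant, which removes feature (iii). The idea that complementarities in activity can produce multiple equilibrium epidemics is due to McAdams [3]. McAdams, Song, and Zou [4] prove multiplicity for sufficiently severe diseases in a related model, including trajectories that never settle. These are the closest works. What is added here is the threshold, nonexistence below it, and the exact range of growth rates and payoffs above it. Other games with hidden health states appear in [5]–[7]. Our construction ends in a phase with effective reproduction number near one, a pattern familiar from [8], [9]. It also uses the classical approximation of relaxed controls by switching [10]. The nonexistence proof uses a form of Kelley's test for singular arcs [11].

Sec. II states the model, Sec. III gives the optimality conditions, and Sec. IV contains the main results. All proofs are in the Appendix.

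## II. PROBLEM FORMULATION: MODELING

### A. Model for a single agent

**Dynamics:** An agent is susceptible, presymptomatic, symptomatic, recovered, or dead. With activity $v_t\in[0,1]$, a susceptible agent becomes presymptomatic at rate $\lambda\beta_tv_t$. Symptoms follow at rate $\eta$. A symptomatic agent recovers at rate $\mu$ and dies at rate $\kappa-\mu$. In the notation of [1], $\lambda=\lambda^{\rm SA}$, $\eta=\lambda^{\rm AI}$, $\mu=\lambda^{\rm IR}$, and $\kappa=\lambda^{\rm IR}+\lambda^{\rm ID}$.

**Optimal control objective:** Activity earns $\alpha_tv_t$, where $\alpha_t\in[0,1]$, and costs $v_t$ if the agent is infected. Costs are discounted at rate $\gamma$. A symptomatic agent isolates, and her remaining cost is a constant $\bar\phi(\mathbf i)$ that accounts for illness, recovery and death [1, Sec. III]. Put $\phi:=\eta\bar\phi(\mathbf i)/(\gamma+\eta)$.

**Information structure:** Nothing is observed before symptoms. Until then a control is simply a measurable function $v:[0,\infty)\to[0,1]$. The probabilities $S_t$ and $X_t$ of being susceptible and presymptomatic solve

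$$S'=-\lambda\beta vS,\qquad X'=\lambda\beta vS-\eta X,\qquad (S_0,X_0)=(1-\varepsilon,\varepsilon).\tag{1}$$

With $N:=S+X$, the objective of [1] becomes

$$\mathsf J(v)=\int_0^\infty e^{-\gamma t}\big[(X-\alpha N)v+(\gamma+\eta)\phi X\big]\,dt.\tag{2}$$

The belief $A:=X/N$ satisfies

$$A'=(1-A)(\lambda\beta v-\eta A),\qquad N'=-\eta AN.\tag{3}$$

**Assumption 1.** Throughout, $\lambda>\eta>0$, $\kappa>\mu>0$, $\phi>0$, $0<\gamma\le1$, and $0<\varepsilon<1$.

### B. Model for the mean-field

Agents are labeled by the points $\omega$ of a probability space and use jointly measurable controls $u^\omega_t$. Write $\langle\cdot\rangle$ for the average over labels, and set

$$s=\langle S\rangle,\quad x=\langle X\rangle,\quad n=s+x,\quad j=1-s,\quad m=\langle uN\rangle .$$

The symptomatic fraction $i$, the recovered fraction $r$, and the mean-field processes are given by

$$i'=\eta x-\kappa i,\quad r'=\mu i,\quad i_0=r_0=0,\qquad \beta=\langle uX\rangle,\quad\alpha=r+m.\tag{4}$$

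The dead fraction is $d=1-n-i-r$. Let $R:=\lambda/\eta$ and $g:=\lambda-\eta$. Whatever the controls,

$$-\eta x\le x'\le gx,\qquad 0\le j'\le\lambda x\le\lambda j,\qquad n'=-\eta x,\qquad\int_0^\infty\lambda\beta\,dt\le R.\tag{5}$$

Moreover, $r=\frac\mu\kappa(1-n-i)$. With $k(\tau):=\frac{\mu\eta}{\kappa}(1-e^{-\kappa\tau})$, we also have, for $h>0$,

$$r_t=\int_0^tk(\tau)x_{t-\tau}\,d\tau,\qquad\int_0^\infty k(\tau)e^{-h\tau}d\tau=\frac{\mu\eta}{h(h+\kappa)}.\tag{6}$$

The last expression equals one at $h=g_*$, where

$$g_*:=\tfrac12\Big(\sqrt{\kappa^2+4\mu\eta}-\kappa\Big),\qquad R_*:=1+\frac{g_*}{\eta}\in(1,2).$$

Note that $R>R_*$ if and only if $g>g_*$.

### C. Mean-field game problem

**Definition 1.** A family $(u^\omega)$ is a *mean-field equilibrium* (MFE) if each $u^\omega$ minimizes (2) for the processes (4). It is *pure* if $u^\omega=u$ does not depend on $\omega$.

Pure MFE are the equilibria of [1, Defn. 1] for the common prior in (1). When all agents use the same control $u$, their common belief $a=x/n$ satisfies

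$$a'=a(1-a)(\lambda nu^2-\eta),\quad n'=-\eta an,\quad\beta=uan,\quad\alpha=r+un.\tag{7}$$

**Notation:** Put $\Delta:=\phi+1/\gamma\ge1$. This is large when the discount rate is small or the health cost is large. The letters $c,C$ denote positive constants that depend only on $\lambda,\eta,\mu,\kappa$ and may change between occurrences. The threshold $\Delta_0$ also depends only on these four rates.

## III. OPTIMALITY EQUATIONS

Fix measurable $\alpha,\beta$ with values in $[0,1]$ and $\int_0^\infty\lambda\beta\le R$. For a control $u$, let $p,q$ be the bounded solutions of

$$p'=\gamma p-u(\lambda\beta D-\alpha),\qquad q'=(\gamma+\eta)(q-\phi)-(1-\alpha)u,\qquad D:=q-p.\tag{8}$$

These are the remaining costs of $u$ for a susceptible and a presymptomatic agent. Let $a$ be the belief under $u$, and define

$$M_t(A):=\lambda\beta_t(1-A)D_t+A-\alpha_t .$$

**Proposition 1 (First-order conditions).**

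1) For every control $v$, with $N,A$ its own trajectory,
$$\mathsf J(v)-\mathsf J(u)=\int_0^\infty e^{-\gamma t}(v-u)\,N\,M_t(A)\,dt.\tag{9}$$

2) We have $\phi\le q\le\phi+1/\eta$ and $D\le\Delta$. If $u\alpha\ge\underline\alpha>0$ on $[t,\infty)$, then $D_t\ge\phi-p_t\ge e^{-R}\underline\alpha\Delta-1/\eta$.

3) If $u$ is optimal, then almost everywhere $u=1$ on $\{M(a)<0\}$ and $u=0$ on $\{M(a)>0\}$. Moreover, $D'\ge-1$.

The problem (2) is not convex, so the sign conditions in 3) do not imply optimality. The next identity provides both a sufficient condition and a necessary one. Put

$$w:=\frac{A-a}{1-a},\qquad H(w):=-\log(1-w)-w\ge0,\qquad\sigma:=\frac{e^{-\gamma t}(1-\alpha)}{\lambda\beta}.$$

**Proposition 2 (Second-order conditions).** Let $\beta>0$ and $\alpha<1$ be locally Lipschitz on an open interval $I$. Almost everywhere on $I$, the integrand of (9) equals

$$e^{-\gamma t}(v-u)N(1-w)M(a)+\big(\sigma NH(w)\big)'+\sigma N\Big[\Big(\eta A-\frac{\sigma'}{\sigma}\Big)H(w)+\eta(1-a)w^2\Big].\tag{10}$$

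1) If $\sigma'/\sigma\le\eta$ and $a<1/2$, the square bracket is positive unless $w=0$.

2) If $u$ is optimal, and is continuous with values in $(0,1)$ on $I$, then $\sigma'/\sigma\le2\eta$ almost everywhere on $I$.

When the whole population uses $u$, (7) gives

$$M(a)=n\big[u(K-1)-b\big],\qquad K:=\lambda a(1-a)D,\qquad b:=\frac{r-a}{n}.\tag{11}$$

## IV. EQUILIBRIA OF THE PARTIALLY OBSERVED GAME

### A. A bound for all equilibria

**Proposition 3 (Lower bound).** Let $h=\min\{g,g_*\}$. In every MFE, pure or not,

$$c\,\varepsilon e^{ht}\le x_t\le\varepsilon e^{gt}\qquad\text{as long as } j_t\le c/\Delta .$$

### B. Below the threshold

**Proposition 4 (Nonexistence).** Suppose $1<R<R_*$. If $\Delta\ge\Delta_0$ and $\varepsilon\le c/\Delta$, there is no pure MFE.

**Remark 1.** Below the threshold the recovered soon outnumber the presymptomatic, and this forces activity to vary continuously. Once infection becomes a serious risk, activity must fall quickly to stop the growth. Proposition 2 shows that an agent facing such a fall does better by rescheduling her own activity.

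### C. Above the threshold

A *schedule* is a measurable function $u:[0,T]\to\{0,1\}$ used by all agents. Its trajectory is given by (4) and (7). Put $\xi:=1/(\Delta\log^2\Delta)$.

**Proposition 5 (Self-enforcing lockdowns).** Suppose $R>R_*$ and $\Delta\ge\Delta_0$. A schedule with $j_T\le\xi$ is the initial segment of a pure MFE if and only if

$$a_t\ge r_t\quad\text{for almost every $t$ with }u_t=0.\tag{12}$$

The MFE can be chosen so that its control is the unique best response. In particular, there is a continuum of pure MFE whenever $\varepsilon\le\xi$.

These schedules show that Proposition 3 is sharp. Call $-\gamma\mathsf J$ the *payoff* of an MFE; it is the same for all agents. In the fully observed equilibrium [1, Prop. 2], the payoff tends to $1$ as $\varepsilon\to0$.

**Proposition 6 (Growth rates and payoffs).** Suppose $R>R_*$ and $\Delta\ge\Delta_0$.

1) Let $\varepsilon\le\xi/4$. For every measurable $h:[0,\infty)\to[g_*,g]$ there is a pure MFE with
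$$\tfrac12\le\frac{x_t}{\varepsilon\exp\int_0^th}\le2\qquad\text{as long as }j_t\le\xi/3.$$

2) Fix $\gamma,\phi$ and let $\varepsilon\to0$. Every MFE has payoff in $[R_*/R-C\gamma-o(1),\,1]$. Every point of $[R_*/R,1]$ is within $C\gamma+o(1)$ of the payoff of a pure MFE.

**Remark 2.** The slowest rate $g_*$ does not depend on the transmissibility, the health cost, or the discount rate. For example, take $\eta=1/3$, $\kappa=0.1$, and $\mu=0.099$ per day, so that $R_*\approx1.42$. With $R=3$ and small $\gamma$, the early doubling time can be anything from about one day to about five. The worst limiting payoff is about $47\%$ of the fully observed one.

## V. CONCLUSIONS AND DIRECTIONS FOR FUTURE WORK

For small discount rates and small seeds, the partially observed game of [1] has either no pure equilibrium or a continuum of them, except possibly at $R=R_*$. Above the threshold, the ranges of early growth rates and of limiting payoffs are determined exactly.

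Proposition 4 does not exclude mixed equilibria, or equilibria with dispersed initial beliefs, and we have not proved that these exist. Existence for moderate $\Delta$ is also not settled here. Finally, the early lockdowns rely on the absence of initial immunity and of any private reward for activity. Adding either would confine lockdowns to higher prevalence.

## REFERENCES

[1] S. Y. Olmez, S. Aggarwal, J. W. Kim, E. Miehling, T. Başar, M. West, and P. G. Mehta, "Modeling presymptomatic spread in epidemics via mean-field games," arXiv:2111.10422, 2021.

[2] S. Y. Olmez et al., "How does a rational agent act in an epidemic?" arXiv:2206.02222, 2022.

[3] D. McAdams, "Nash SIR: An economic-epidemiological model of strategic behavior during a viral epidemic," arXiv:2006.10109, 2020.

[4] D. McAdams, Y. Song, and D. Zou, "Equilibrium social activity during an epidemic," *J. Economic Theory*, art. 105591, 2023.

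[5] T. Phelan and A. A. Toda, "Optimal epidemic control in equilibrium with imperfect testing and enforcement," arXiv:2104.04455, 2021.

[6] F. Toxvaerd, "Silent spreaders: Behavior and equilibrium under asymptomatic infection," CEPR Discussion Paper 17553, 2022.

[7] C. Doebeli and A. Vladimirsky, "Partial health status observability and time horizon uncertainty in mean-field game epidemiological models," arXiv:2604.04305, 2026.

[8] M. Farboodi, G. Jarosch, and R. Shimer, "Internal and external effects of social distancing in a pandemic," *J. Economic Theory*, vol. 196, 2021.

[9] S. K. Schnyder, J. J. Molina, R. Yamamoto, and M. S. Turner, "Nash epidemics," arXiv:2407.04366, 2024.

[10] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[11] H. J. Kelley, "A second variation test for singular extremals," *AIAA Journal*, vol. 2, pp. 1380–1382, 1964.

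## APPENDIX

### A. Proof of Prop. 1

**Part 1).** By (1) and (8), the integrand of (2) plus $(e^{-\gamma t}(pS+qX))'$ equals $e^{-\gamma t}(v-u)NM(A)$. Integrate, and subtract the case $v=u$.

**Part 2).** Let $P_\tau=\exp(-\int_t^\tau\lambda\beta u)\in[e^{-R},1]$. Then

$$q_t=\phi+\int_t^\infty e^{-(\gamma+\eta)(\tau-t)}(1-\alpha)u\,d\tau,\qquad p_t=\int_t^\infty e^{-\gamma(\tau-t)}P_\tau\,u(\lambda\beta q-\alpha)\,d\tau.$$

The bounds on $q$ follow. Adding $q_t-\phi\le\int_t^\infty e^{-\gamma(\tau-t)}(1-\alpha)$ and $-p_t\le\int_t^\infty e^{-\gamma(\tau-t)}\alpha$ gives $D\le\Delta$. If $u\alpha\ge\underline\alpha$, then

$$p_t\le(1-e^{-R})(\phi+1/\eta)-e^{-R}\underline\alpha/\gamma,$$

which gives the last bound because $\underline\alpha\le1$.

**Part 3).** Apply (9) to $u+\epsilon(v-u)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Since $v$ is arbitrary, the sign conditions follow. By (8),

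$$p_t=\int_t^\infty e^{-\gamma(\tau-t)}u(\lambda\beta D-\alpha)\,d\tau,\qquad D'=(\gamma+\eta)(q-\phi)-\gamma p-u+\lambda\beta uD.\tag{13}$$

Since $M(a)=(1-a)(\lambda\beta D-\alpha)+a(1-\alpha)$ and $uM(a)\le0$, we have $u(\lambda\beta D-\alpha)\le0$. Hence $p\le0$, $D>0$, and $D'\ge-1$. ∎

### B. Proof of Prop. 2

The function $M_t$ is affine with $M_t(1)=1-\alpha$, so $M(A)=(1-w)M(a)+w(1-\alpha)$. Since $1-w=(1-A)/(1-a)$, (3) gives

$$\lambda\beta(v-u)=\frac{w'}{1-w}+\eta(1-a)w.\tag{14}$$

Therefore $e^{-\gamma t}(v-u)Nw(1-\alpha)=\sigma N[(H(w))'+\eta(1-a)w^2]$. Using $N'=-\eta AN$ yields (10).

**Part 1).** The bracket is at least $\eta[(1-a)w^2-(1-A)H(w)]$. For $0<w<1$ we have $(1-w)H(w)\le w^2/2$, so $(1-A)H(w)\le(1-a)w^2/2$. For $w<0$ we have $(1-A)H(w)\le w^2/2<(1-a)w^2$.

**Part 2).** By Prop. 1, $M(a)=0$ on $I$. Take $\psi\in C_c^\infty(I)$ and set $w=\epsilon\psi$. Define $v$ by (14) on $I$, and let $v=u$ elsewhere. For small $\epsilon$ this is a control, and its belief is $a+(1-a)w$. Let $n$ be the value of $N$ under $u$. By (9) and (10),

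$$0\le\mathsf J(v)-\mathsf J(u)=\frac{\epsilon^2}{2}\int_I\sigma n\Big[\eta(2-a)-\frac{\sigma'}{\sigma}\Big]\psi^2dt+o(\epsilon^2).$$

Since $\psi$ is arbitrary, $\sigma'/\sigma\le\eta(2-a)\le2\eta$ almost everywhere. ∎

### C. Proof of Prop. 3

The upper bound follows from (5), as does the lower bound for $t\le1$. We work on the interval where $j\le c/\Delta$.

**Step 1: Two alternatives.** By (3) and (5), every belief is at most $\varepsilon+R(1-n)\le C_0j$, where $C_0=1+R$. Hence $\beta\le C_0jm$. Take $c$ so small that $\lambda\Delta C_0j\le1/2$. Since $D\le\Delta$, an agent with belief $A$ has

$$M(A)\le A-r-m/2 .$$

By Prop. 1 and Fubini's theorem, the following holds for almost every $t$. If $m>2C_0j$, almost all agents are fully active. If $m\le2C_0j$, almost all agents with $A<r$ are still fully active, so their mass $\langle N1_{A<r}\rangle$ is at most $2C_0j$. In that case $x=\langle AN\rangle\ge r(n-2C_0j)$.

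Put $\vartheta:=1-(1+2C_0)j$, which we may assume is at least $1/2$. We have shown that, almost everywhere, one of the following holds:

$$\text{(i) }\ m=n\ \text{ and }\ x'=(g-\lambda j)x;\qquad\text{(ii) }\ m\le2C_0j\ \text{ and }\ x\ge\vartheta r.\tag{15}$$

**Step 2: The integral of $j$ is bounded.** Let $y=1-n=\eta\int_0^tx$. By (5), $x$ changes by a bounded factor in unit time. For $t\ge1$, (4) and (6) therefore give

$$i\ge cx,\qquad r\ge k(\tfrac12)\int_0^{t-1/2}x\ge cy.$$

Whenever $x/y$ is below a sufficiently small constant, (ii) fails, and so $(\log(x/y))'=g-\lambda j-\eta x/y>0$. Since $x_1\ge cy_1$, we get $x\ge cy$ for $t\ge1$. Thus $j=x+y\le Cx$, and $\int_1^tj\le C$ by (5).

**Step 3: Growth.** For $t\ge1$ let

$$W:=\min\Big\{r,\ \frac{(h+\kappa)i}{\eta},\ \frac x\vartheta\Big\}.$$

Almost everywhere, $W'$ equals the derivative of each term that attains the minimum. There are three cases.

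- If $W=r$, then $W'=\mu i\ge\frac{\mu\eta}{h+\kappa}W\ge hW$, because $h\le g_*$.
- If $W=(h+\kappa)i/\eta$, then $W'=(h+\kappa)x-\kappa W\ge((h+\kappa)\vartheta-\kappa)W$.
- Otherwise $W=x/\vartheta<r$, so (i) holds. Since $\vartheta$ is nonincreasing, $W'\ge(g-\lambda j)W$.

In each case $W'\ge(h-Cj)W$. Also $W_1\ge c\varepsilon$. By Step 2, $x_t\ge W_t/2\ge c\varepsilon e^{ht}$. ∎

### D. Proof of Prop. 4

Suppose $u$ is a pure MFE. We use a small number $j_*>0$ that depends only on the four rates and is chosen before $\Delta_0$. The constants $c,C$ inside the proof do not depend on $j_*$.

**Step 1: The control is continuous.** We have $x_{t-\tau}\ge x_te^{-g\tau}$ and $g<g_*$. By (6), there is a constant $t_0$ such that $r_t\ge(1+c)x_t$ for $t\ge t_0$.

Let $T\le\infty$ be the time at which $j$ reaches $j_*$. For $\Delta$ large and $\varepsilon\Delta$ small, $T>t_0$ and $K_{t_0}\le\lambda\Delta a_{t_0}<1$. On $[t_0,T+1]$ we have $j\le e^\lambda j_*$, and hence $0<b\le Cj_*$. By (11) and Prop. 1, on this interval

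$$u=1/\max\{1,(K-1)/b\}\tag{16}$$

almost everywhere. We use this locally Lipschitz version of $u$. It is positive, and $u_{t_0}=1$.

Let $t_1$ be the supremum of those $t\in[t_0,T]$ for which $u=1$ on $[t_0,t]$. On $[t_0,t_1]$ we have $x'\ge gx/2$, so $t_1$ is finite. Together with (5), this also gives

$$j\le Cx\quad\text{on }[t_0,t_1+1].\tag{17}$$

**Step 2: $t_1<T$.** Suppose $t_1=T$. Then $K_T\le1+b_T\le2$, and $a_T\ge x_T\ge cj_*$ by (17). Hence $D_T\le C/j_*$.

On the other hand, $\alpha\ge r_T\ge cj_*$ after $T$. Let $p^1,q^1$ belong to the control that follows $u$ until $T$ and equals $1$ afterwards. Optimality of $u$ gives $(1-a)p+aq\le(1-a)p^1+aq^1$ at time $T$. Since $a_T\le1/2$, this implies $p_T\le p^1_T+1/\eta$. By Prop. 1,

$$D_T\ge\phi-p_T\ge cj_*\Delta-2/\eta .$$

The two bounds are incompatible for $\Delta\ge\Delta_0$.

**Step 3: Activity cannot fall quickly.** Take $t\in(t_1,t_1+1]$ with $u_t<1$, and let $t'\ge t_1$ be the last earlier time with $u_{t'}=1$. At $t'$ we have $1-\alpha=i+d\le j$ and $\beta=x$. Apply part 2) of Prop. 2 on $(t',t)$, and use (17) and $\gamma\le1$:

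$$\frac{1-\alpha_t}{\beta_t}\le e^{\gamma+2\eta}\,\frac{j_{t'}}{x_{t'}}\le C.$$

Since $(1-u)n\le1-\alpha$ and $\beta\le Cj_*$, it follows that $u\ge1-Cj_*$ on $[t_1,t_1+1]$.

**Step 4: Contradiction.** By (16) and the definition of $t_1$, we have $K_{t_1}=1+b_{t_1}\ge1$. Hence $D_{t_1}\ge c/j_*$. Since $D'\ge-1$, on $[t_1,t_1+1]$ we obtain

$$\frac{K'}K=(1-2a)(\lambda nu^2-\eta)+\frac{D'}D\ge g-Cj_*\ge\frac g2 .$$

Thus $K_{t_1+1}\ge e^{g/2}$. But (16) gives $K-1\le b/u\le Cj_*$, which is a contradiction for small $j_*$. ∎

### E. Proof of Prop. 5

Where $u=0$, (11) gives $M(a)=a-r$, so (12) is necessary. Since $r_0=0<a_0$, every sufficiently short initial lockdown satisfies (12). The assertion about a continuum therefore follows from sufficiency, which we now prove.

Put $\delta=1/\Delta$ and $\ell=\log\Delta$, so that $\xi=\delta/\ell^2$. Write $\tilde O(\delta)$ for a quantity bounded in absolute value by $C\delta\ell^C$. We take $\delta$ sufficiently small throughout.

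The schedule will be followed by full activity, and then by a downward jump of the control to about $R^{-1/2}$. Steps 1–4 construct this continuation. Steps 5 and 6 prove that it is optimal.

**Step 1: The fully active phase.** Let everyone be active after $T$. While $j\le g/(2\lambda)$, the belief increases strictly, $x'\ge gx/2$, and $j\le\xi+Cx$. Hence $a$ increases through $[\delta/\ell,\ell\delta]$. Until it leaves that interval, $j=\tilde O(\delta)$ and $x'/x=g+\tilde O(\delta)$.

We claim that

$$i\ge ca\quad\text{and}\quad r<a\qquad\text{whenever }a\in[\delta/\ell,\ell\delta].\tag{18}$$

At such a time $x\ge\ell\xi/2$, so more than one unit of time has passed since $T$. This gives the first inequality. For the second, let $h=(g+g_*)/2>g_*$. At most a mass $\xi$ showed symptoms before $T$, so (6) gives

$$r\le\xi+\frac{\mu\eta}{h(h+\kappa)}\,x<x\le a.$$

**Step 2: Trial paths.** Move the time origin to the jump, whose position is still to be determined. Put $L=\ell^3$. Let $\mathcal K$ be the set of pairs $(a,u)$ on $[0,\infty)$, with $a\in C^1$, such that

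$$0\le a\le\ell\delta,\quad|a'|\le\ell\delta,\quad\operatorname{Lip}(a')\le\ell\delta,\quad\frac1{2\sqrt R}\le u\le1,\quad\operatorname{Lip}(u)\le\ell,$$

and such that, on $[0,L]$,

$$a\ge\delta/\ell,\qquad|a'|\le\delta^{3/2},\qquad u\le R^{-1/4}.$$

This set is nonempty, convex, and compact for locally uniform convergence.

Given $(a,u)\in\mathcal K$, take $(n_0,i_0,r_0)$ from the path of Step 1 at the moment when its belief is $a_0$. Solve $n'=-\eta an$, $i'=\eta an-\kappa i$, and $r'=\mu i$. Put $\beta=uan$ and $\alpha=r+un$, and obtain $D$ from (8). Define

$$\hat n=\max\Big\{n,\frac1{4R}\Big\},\qquad b=\frac{r-a}{\hat n},\qquad G=\lambda(1-a)D,\qquad f=\frac{G'}G.$$

The functions $\hat n,b,G$ depend continuously on $(a,u)$, by dominated convergence. We need three facts about them.

*(a) $c\Delta\le G\le C\Delta$, and both $f$ and $\operatorname{Lip}(f)$ are $\tilde O(\delta)$.* We have $\int\lambda\beta\le R$, $i=\tilde O(\delta)$, and $r=\frac\mu\kappa(1-n-i)$. Hence $\alpha\le1$ and $u\alpha\ge c(r+n)\ge c$. By Prop. 1, $c\Delta\le D\le\Delta$. Next, $\lambda\beta D\le\lambda\ell$, so (13) gives $\gamma|p|\le C\ell$. Then (8) gives $|p'|+|q'|\le C\ell$, and (13) gives $\operatorname{Lip}(D')\le C\ell^2$. The claim follows.

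*(b) $-\tilde O(\delta)\le b\le4R$ and $b'=\tilde O(\delta)$.* Also $\operatorname{Lip}(b')=\tilde O(\delta)$ on $[0,t_3)$, where $t_3\le\infty$ is the time at which $n$ reaches $1/(2R)$. On $[0,L]$, both $b$ and $1-n$ are $\tilde O(\delta)$. All of this follows directly from the bounds defining $\mathcal K$.

*(c) $b$ has exactly one zero $t_*\in(0,L)$, and it is negative before $t_*$ and positive afterwards.* By (18), $b_0<0$ and $i\ge c\delta/\ell$ on $[0,L]$. Thus $(r-a)'\ge c\delta/\ell-\delta^{3/2}>0$ on $[0,L]$. Also $r_L\ge c\delta\ell^2>\ell\delta$, so $r>a$ from time $L$ on.

**Step 3: The response to a trial path.** We show that exactly one $(\tilde a,\tilde u)\in\mathcal K$ satisfies

$$\tilde a'=\tilde a(1-a)(\lambda\hat n\tilde u^2-\eta),\tag{19}$$

$$\tilde u(G\tilde a-1)\le b,\quad\text{with equality where }\tilde u<1.\tag{20}$$

Where $\tilde u<1$, put $z=1/\tilde u$. The two conditions then say that $G\tilde a=1+bz$ and

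$$bz'=Q(t,z):=(1+bz)\big[(1-a)(\lambda\hat nz^{-2}-\eta)+f\big]-b'z.\tag{21}$$

This equation is singular at $t_*$. For $z\in[\frac12,2\sqrt R]$,

$$\partial_zQ=-(1-a)\big[2\lambda\hat nz^{-3}+b(\lambda\hat nz^{-2}+\eta)\big]+bf-b'\in[-C,-c_1]$$

for a constant $c_1>0$. On $[0,t_3)$, the function $Q$ is $\tilde O(\delta)$-Lipschitz in $t$, and $Q(t,\sqrt{Rn_t})=\tilde O(\delta)$. So $Q(t,\cdot)$ has a unique zero $Z_t=\sqrt{Rn_t}+\tilde O(\delta)$ in that range. Moreover, $Z$ is $\Lambda$-Lipschitz for some positive $\Lambda=\tilde O(\delta)$.

*Passing through $t_*$.* As $t$ moves away from $t_*$ in either direction, (21) preserves the tube

$$|z-Z|\le2\Lambda|b|/c_1 .$$

Indeed, outside the tube $|z-Z|$ decreases at rate at least $2\Lambda-\Lambda=\Lambda$. The radius of the tube changes at rate at most $2\Lambda|b'|/c_1<\Lambda$. Inside the tube, $|z'|\le C\Lambda$.

Start solutions on the graph of $Z$ at times $t_*\pm\epsilon$, continue them away from $t_*$, and let $\epsilon\downarrow0$. The Arzelà–Ascoli theorem gives a solution of (21) on $[0,t_3)$ with

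$$z=\sqrt{Rn}+\tilde O(\delta),\qquad z'=\tilde O(\delta).\tag{22}$$

Let $t_2$ be the first time at which $z=1$. By (22), $t_2>L$, and either $t_2<t_3$ or both times are infinite. On $[0,t_2)$ set $\tilde u=1/z$ and $\tilde a=(1+bz)/G$.

*After $t_2$.* Here $\hat n\le1/R+\tilde O(\delta)$, and so $b\ge c$. Condition (20) is equivalent to $\tilde u=1/\max\{1,z\}$, where now $z:=(G\tilde a-1)/b$. With this substitution, (19) is a locally Lipschitz equation with a global positive solution.

Equation (21) holds where $z>1$. We have $Q\le-c$ for $z$ near $2$, and $-C\le Q\le\tilde O(\delta)$ for $1\le z\le2$. Hence $z<2$, and $-C\le z'\le\tilde O(\delta)$ on $\{z>1\}$. Combining this with (22), on all of $[0,\infty)$ we have

$$0<\tilde a\le C\delta,\qquad\frac1{2\sqrt R}\le\tilde u\le1,\qquad-\tilde O(\delta)\le\tilde u'\le C.\tag{23}$$

*Membership in $\mathcal K$.* By (19) and (23), $|\tilde a'|$ and $\operatorname{Lip}(\tilde a')$ are at most $C\delta$. On $[0,L]$, (22) gives $\tilde a\ge c\delta$, $\tilde u=R^{-1/2}+\tilde O(\delta)$, and $\tilde a'=\delta\,\tilde O(\delta)$. Thus $(\tilde a,\tilde u)\in\mathcal K$.

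*Uniqueness.* Any solution in $\mathcal K$ gives a Lipschitz solution of (21) on $[0,L]$ with values in $[1,2\sqrt R]$. Such a solution must satisfy $Q(t_*,z_{t_*})=0$. Since $\partial_zQ<0$, the distance between two solutions cannot increase away from $t_*$, so they coincide on $[0,L]$. On $[L,\infty)$ we have $b>0$, and (19)–(20) reduce to a locally Lipschitz equation as above.

**Step 4: A fixed point.** Conditions (19)–(20) are preserved under locally uniform limits. The map $(a,u)\mapsto(\tilde a,\tilde u)$ therefore has a closed graph in the compact set $\mathcal K\times\mathcal K$, and so it is continuous. By the Schauder–Tychonoff theorem it has a fixed point $(a,u)$.

At the fixed point the truncation is inactive. Indeed, after $t_3$, (19) gives $a'\le-\eta a/4$. Hence $\int_{t_3}^\infty a\le C\delta$, and $n>1/(4R)$ forever.

Thus (7) holds and $Ga=K$. By (11), condition (20) says that

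$$(v-u)M(a)\ge0\quad\text{on }[0,\infty)\text{ for every control }v.\tag{24}$$

Now let $u$ denote the whole control: the schedule, then full activity until the belief reaches $a_0$, then the fixed point. It remains to prove that $u$ is optimal for the processes $\beta,\alpha$ that it generates.

**Step 5: Deviations during the schedule.** During the schedule, $\beta=0$ where $u=0$. Hence $\beta v\le\beta u$ for every control $v$, and $A\le a$ by (3).

Let $v^1$ be obtained from $v$ by setting it equal to $1$ on the active part of the schedule. Apply (9) with $v^1$ as the reference control. On the active part,

$$M(A)\le\lambda\Delta x+a-n\le\lambda/\ell^2+2\xi-(1-\xi)<0,$$

so $\mathsf J(v)\ge\mathsf J(v^1)$.

Under $v^1$ we have $(S,X)=(s,x)$ throughout the schedule, whatever the control does during lockdowns. Activity during lockdowns contributes $v^1n(a-r)\ge0$ to the running cost, by (12). It therefore suffices to consider controls $v$ that agree with $u$ during the schedule.

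**Step 6: Later deviations.** In the shifted time, let $[t_-,0]$ be the fully active phase. We estimate (9) separately on $[0,\infty)$ and on $[t_-,0]$.

*After the jump.* First, $1-\alpha=(1-u)n+i+d\ge c$. To see this, note that if $n\ge(1+1/R)/2$, then $u\le1-c$ by (22). Otherwise $d=(1-\mu/\kappa)(1-n-i)\ge c$.

By (23), both $u'$ and $\alpha'$ are at least $-\tilde O(\delta)$. Also $\beta=ux$ and $x'/x=\lambda su^2-\eta$, with $su^2\ge c$. Therefore

$$\frac{\sigma'}\sigma=\eta-\gamma-\lambda su^2-\frac{u'}u-\frac{\alpha'}{1-\alpha}\le\eta .$$

By (10), (24), and part 1) of Prop. 2, the contribution of $[0,\infty)$ to (9) is at least

$$-\sigma_0N_0H(w_0)\ge-CH(w_0)/x_0.\tag{25}$$

*Before the jump.* The bounds $D\ge c\Delta$ and $|D'|\le C\ell$ hold on $[t_-,0]$, by the argument of fact (a). Hence $K'/K\ge g/2$ there. Also $b$ and $b'$ are $\tilde O(\delta)$.

Since $b_0<0$ and $K_0=1+b_0/u_{0+}$, we have $\frac12\le K_0\le1+b_0$. For $t\in[t_-,0)$ it follows that

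$$-\frac{M_t(a_t)}{n_t}=1+b_t-K_t\ge K_0-K_t-|b_t-b_0|\ge c\min\{1,|t|\}.$$

On this phase $v\le u=1$. Hence $w\le0$, $N\ge n\ge\frac12$, and

$$M(A)=(1-w)M(a)+w(1-\alpha)\le M(a).$$

The contribution of $[t_-,0]$ to (9) is therefore at least $cE$, where

$$E:=\int_{t_-}^0(1-v_t)\min\{1,|t|\}\,dt.$$

*Comparison of the two contributions.* Put $B:=\int_{t_-}^0(1-v_t)e^{gt/2}dt\le2/g$. On this phase $x_t\le x_0e^{gt/2}$, and (14) gives $(\log(1-w))'\le\lambda x(1-v)$. Hence $|w_0|\le Cx_0B$. Moreover,

$$B^2=2\int_{t_-}^0(1-v_t)e^{gt/2}\int_t^0(1-v_\tau)e^{g\tau/2}\,d\tau\,dt\le CE.$$

Since $H(w_0)\le w_0^2/2$, the loss in (25) is at most $Cx_0E\le C\delta E$. The total is at least $(c-C\delta)E\ge0$. Thus $\mathsf J(v)\ge\mathsf J(u)$, and $u$ is a pure MFE.

Finally, suppose $\mathsf J(v)=\mathsf J(u)$. During lockdowns $a'<0\le r'$ almost everywhere, so (12) is strict almost everywhere. Step 5 then forces $v=u$ during the schedule. Step 6 forces $E=0$, and then $w=0$ after the jump by Prop. 2. By (14), $v=u$ almost everywhere. ∎

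### F. Proof of Prop. 6

**Part 1).** Consider the auxiliary system

$$s'=-\lambda\nu sx,\qquad x'=\lambda\nu sx-\eta x,\qquad\nu_t=\min\Big\{1,\frac{\eta+h_t}{\lambda s_t}\Big\},$$

with the initial state of the game and with $i,r$ as in (4). Run it until the time $T$ at which $j=\xi/2$. For large $\Delta$,

$$x'/x=\min\{h_t,\,g-\lambda j\}\ge g_* .$$

Hence $T$ is finite, $j\le Cx$, and $\int_0^Tj\le C\xi$. It follows that $\log(x_t/\varepsilon)=\int_0^th+O(\xi)$ on $[0,T]$. By (6),

$$r_t\le x_t\int_0^tk(\tau)e^{-g_*\tau}d\tau<x_t\le a_t\qquad(0\le t\le T).$$

Divide $[0,T]$ into short cells. In each cell, let the population be active for a time equal to the integral of $\nu$ over the cell, and locked down for the rest. As the mesh tends to zero, these schedules converge weak-$*$ to $\nu$. For a schedule $u^2=u$, so it enters the dynamics linearly, exactly as $\nu$ does. By Gronwall's inequality, the trajectories converge uniformly on $[0,T]$.

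A sufficiently fine schedule therefore satisfies (12), the stated bounds on $x$, and $\xi/3<j_T\le\xi$. Prop. 5 extends it to a pure MFE.

**Part 2).** The running cost is at least $-1$, so every payoff is at most $1$. In any MFE, averaging (2) over labels gives

$$-\mathsf J=\int_0^\infty e^{-\gamma t}\big[\alpha m-\beta-(\gamma+\eta)\phi x\big]dt .$$

Let $T_\varepsilon=\log(1/\varepsilon)/(2g)$. On $[0,T_\varepsilon]$ we have $j\le C\sqrt\varepsilon$ by (5), so (15) applies for small $\varepsilon$. Let $\chi_t=1$ when alternative (i) holds, and $\chi_t=0$ otherwise. In both cases,

$$\alpha m=\chi+O(j),\qquad x'/x=\lambda\chi-\eta+O(j).$$

Thus $\lambda\int_0^t\chi=\eta t+\log(x_t/\varepsilon)+o(1)$, uniformly on $[0,T_\varepsilon]$. The part of the cost after $T_\varepsilon$ is $o(1)$. Integration by parts gives

$$-\gamma\mathsf J=\frac{\gamma^2}\lambda\int_0^{T_\varepsilon}e^{-\gamma t}\Big(\eta t+\log\frac{x_t}\varepsilon\Big)dt+o(1),$$

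uniformly over all MFE.

By Prop. 3, $\log(x_t/\varepsilon)\ge g_*t-C$. The payoff is therefore at least $(\eta+g_*)/\lambda-C\gamma-o(1)$, and $(\eta+g_*)/\lambda=R_*/R$.

For the MFE of part 1) with constant $h$, the payoff is $(\eta+h)/\lambda+O(\gamma)+o(1)$. As $h$ ranges over $[g_*,g]$, the leading term covers $[R_*/R,1]$. ∎
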